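# The Price of Protecting a Random Secret Field from Adaptive Compression Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a secret is compressed together with text chosen by an attacker, the length of the result can betray the secret, as in the CRIME attack. We study this as a repeated information leakage game. The defender is not told which part of a message is secret, and must stay within a factor $\alpha$ of a given compressor on every message.

Suppose that messages are sequences of $m$-bit fields, one of which holds a uniformly random secret. We prove that every compressor can be replaced by a deterministic one, with output at most $\alpha$ times as long plus $\alpha+1$ bits, against which an adaptive attacker needs $2^{(1-1/\alpha)m-1}$ queries and guesses to succeed with probability $1/2$. The exponent is optimal in the worst case over compressors. For an explicit compressor, one attack of cost $2^{(1-1/\alpha)m}\,\mathrm{poly}(m)$ defeats every defense with this overhead, even a keyed, randomized or time-varying one, provided that its codes are chosen independently of the traffic.

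For a random secret at an arbitrary offset in an unstructured string, we determine the worst-case exponent up to a constant factor. The general construction is inefficient. For Lempel–Ziv compression we give a polynomial-time defense with exponential security on messages of subexponential length, at the cost of a factor $1+\varepsilon$ on literals and a constant factor on copies.

## 1. Introduction

Encryption conceals the content of a message but not its length. If the message is compressed first, the length depends on the content, and an attacker who supplies part of the message can use it to probe the rest [2].

**Example 1 (CRIME [3]).** A browser sends a secret cookie together with text chosen by the attacker. If that text repeats a prefix of the cookie, the compressed request is shorter. The attacker extends the prefix one symbol at a time, and so recovers the cookie with a number of requests linear in its length.

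There are two main kinds of defense. The first restricts the compressor, either by telling it where the secrets are or by fixing its dictionary [5,6]. The second adds noise.

**Example 2 (Random padding [8–10]).** The defender appends a random number of bits to each compressed message. This can protect a single message well. However, the attacker can repeat a request and average the lengths, so independent noise of polynomial magnitude slows the attack only polynomially.

Alvim, Chatzikokolakis, Kawamoto and Palamidessi [1] model randomized defenses as a *hidden choice* among protocols, made by one player of a zero-sum game. CRIME is one of their motivating examples. They use the framework to balance security against efficiency in a password checker, and they leave repeated observations for future work.

We solve the repeated game for compression. The question is how long a secret can survive when the defender does not know where it is and may give up only a fixed fraction of the compression. Throughout, $\alpha\ge1$ is the permitted ratio of output lengths and
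$$\eta=1-1/\alpha .$$

Our contributions are the following.

- **A defense for every compressor** (Theorem 2, Corollary 3). If the secret fills one field and is uniform on $m$ bits, a deterministic code of ratio $\alpha$ limits an attacker with $Q$ queries and guesses to success probability $Q\,2^{-\eta m}$. Queries may be adaptive and arbitrarily long. The code need not be efficient.
- **A matching attack** (Theorem 4). For an explicit compressor, $2^{\eta m}\mathrm{poly}(m)$ queries and guesses suffice against every traffic-independent hidden choice of codes with ratio $\alpha$ and polynomial additive overhead. In this worst case, keys and randomness gain only a polynomial factor over our deterministic code.
- **Secrets at arbitrary offsets** (Theorem 8). Without any field structure, the cost of fully recovering a uniform secret can still be made $2^{\Omega(\eta m)}/\mathrm{poly}(m)$.
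- **Efficiency** (Proposition 9, Theorem 10). If one-way functions exist, the property behind the general defense cannot always be achieved in polynomial time. For Lempel–Ziv compression of messages of subexponential length, a version with weaker constants can.

**Plan of the paper.** Section 2 defines the game and Section 3 illustrates the defense. Section 4 constructs it, and Section 5 proves it optimal. Section 6 removes the field structure, and Section 7 treats Lempel–Ziv compression. Sections 8 and 9 discuss related work and open questions. The longer proofs are in Appendix A.

## 2. Preliminaries

Logarithms are binary. Polynomials written $\mathrm{poly}(\cdot)$ may depend on $\alpha$.

### 2.1. Codes and messages

A *code* is an injective map $c$ from messages to bit strings, and we write $\ell_c(M)=|c(M)|$. A code $d$ is *$(\alpha,\beta)$-competitive* with $c$ if
$$\ell_d(M)\le\alpha\,\ell_c(M)+\beta\qquad\text{for every message }M .$$

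Until Section 6, a message is a finite nonempty sequence of *fields*, with values in a countable set $F$. One may think of header values or database cells. The set $F$ is partitioned into finite sets called *formats*. In the basic case, $F=\{0,1\}^m$ is a single format.

A *line of format $K$* is a set of messages obtained by letting one field range over $K$ while all other fields stay fixed.

### 2.2. Compression leakage games

A secret $x\in F$ is drawn once from a prior $\pi$. A *template* $a$ is a message in which at most one field is left blank, and $a[x]$ is the result of writing $x$ in the blank.

The defender's actions are codes. A defender's strategy is a distribution on sequences of codes $d_1,d_2,\dots$, sampled independently of the secret and of the attacker's behavior. The outcome is hidden from the attacker. This repeats the simultaneous game with hidden choice of [1], with arbitrary correlation between runs. It covers secret keys, key rotation and random padding, but not codes built from earlier messages.

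In run $t$ the attacker adaptively chooses a template $a_t$, called a *query*, and observes $\ell_{d_t}(a_t[x])$. At the end the attacker outputs a list of guesses, and *succeeds* if the list contains $x$. An attacker with *budget* $Q$ makes at most $Q$ queries and guesses in total. Computation is not charged.

The *work factor* of a defender's strategy is the least budget that allows success probability at least $1/2$. For $F=\{0,1\}^m$ with the uniform prior, $W(c,\alpha,\beta)$ denotes the largest work factor of a strategy that uses only codes $(\alpha,\beta)$-competitive with $c$.

## 3. An illustrative example

Take messages with two fields of two bits each, arranged in a $4\times4$ grid. Suppose that a compressor gives short codewords to four of them.

If these are the messages with equal fields, little is leaked. Each line contains one short message, so a query tests one guess.

Suppose instead that they are the messages in which both fields start with $0$. Then the template $(00,\text{blank})$ reveals the first bit of the secret. To repair this, whenever a line contains two short messages, we can make the whole line short. The repair spreads, first along two rows and then along all columns. In the end all sixteen messages are "short", and they need four bits instead of two.

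In this example the repair squares the number of short messages, and so doubles their length. In a grid of high dimension the cascade can be much longer. The next section shows that its cost has a bound that does not depend on the dimension.

## 4. A closure operator for codes

### 4.1. Closure in a grid

**Lemma 1 (Size of the closure).** *Let $G=K_1\times\dots\times K_N$ be a finite grid, and let $r_i=\lceil|K_i|^{1/\alpha}\rceil$. There is a monotone operator $\mathrm{cl}$ on subsets of $G$, with $A\subseteq\mathrm{cl}(A)$, such that:*

*(a) every line in direction $i$ either lies in $\mathrm{cl}(A)$ or meets it in fewer than $r_i$ points;*

*(b) $|\mathrm{cl}(A)|\le|A|^\alpha$.*

*Proof.* We use the polynomial method, as in [11,12]. Identify each $K_i$ with a set of rational numbers, and put
$$v_i(z)=(1,z,\dots,z^{r_i-1}),\qquad v(M)=v_1(M_1)\otimes\dots\otimes v_N(M_N).$$
Define $\mathrm{cl}(A)=\{M\in G: v(M)\in\operatorname{span}v(A)\}$.

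Any $r_i$ distinct vectors $v_i(z)$ form a basis of $\mathbb Q^{r_i}$. Hence the vectors of any $r_i$ points of a line in direction $i$ span those of the whole line. This proves (a).

The span of $v(\mathrm{cl}(A))$ has dimension at most $|A|$. For (b) it therefore suffices to show that
$$\dim\operatorname{span}v(B)\ge|B|^{1/\alpha}\qquad\text{for all }B\subseteq G. \tag{1}$$

We use induction on $N$, the case $N=0$ being trivial. Write $q=|K_N|$ and $r=r_N$. Slice $B$ by its last coordinate into sets $B_z$. Let $y_1\ge\dots\ge y_q$ be the numbers $|B_z|^{1/\alpha}$, and put $y_{q+1}=0$.

The $r$ largest slices have independent vectors $v_N(z)$, so their spans form a direct sum. By induction, the dimension in (1) is at least $y_1+\dots+y_r$.

Now write $(y_1,\dots,y_q)$ as a nonnegative combination of the indicator vectors of the sets $\{1,\dots,j\}$. The triangle inequality gives
$$|B|^{1/\alpha}=\|(y_1,\dots,y_q)\|_\alpha\le\sum_{j=1}^q(y_j-y_{j+1})\,j^{1/\alpha}\le\sum_{j=1}^q(y_j-y_{j+1})\min(j,r)=y_1+\dots+y_r .$$
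This proves (1). ∎

### 4.2. Closure of a code

**Theorem 2 (Defense).** *For every code $c$, every partition into formats and every $\alpha\ge1$, there is a code $d$ that is $(\alpha,\alpha+1)$-competitive with $c$ and has the following property. On every line of format $K$, the function $\ell_d$ equals its maximum on that line at all but fewer than $|K|^{1/\alpha}$ points.*

*Proof.* The messages with a given sequence of formats form a grid, and these grids partition the set of messages. For a finite set $A$ of messages, apply Lemma 1 in each grid $G$ and let $\mathrm{cl}(A)$ be the union of the results. Then
$$|\mathrm{cl}(A)|\le\sum_G|A\cap G|^\alpha\le|A|^\alpha .$$

Let $A_j=\{M:\ell_c(M)\le j\}$. Since $c$ is injective, $|A_j|<2^{j+1}$, and so $|\mathrm{cl}(A_j)|<2^{\alpha(j+1)}$. Define the *level* of $M$ as the least $j$ with $M\in\mathrm{cl}(A_j)$. The level is at most $\ell_c(M)$.

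Give the messages of level $j$ distinct codewords of length $\lceil\alpha(j+1)\rceil$. There are enough such words, and these lengths increase strictly with $j$. The result is a code $d$ with $\ell_d\le\alpha\ell_c+\alpha+1$.

Finally, let $j$ be the largest level on a line of format $K$. The line is not contained in $\mathrm{cl}(A_{j-1})$, where $A_{-1}=\emptyset$. By Lemma 1(a), at most $\lceil|K|^{1/\alpha}\rceil-1$ of its points have a smaller level. ∎

**Remark (Prefix-free codes).** If $c$ is prefix-free, then $\sum_j|A_j|2^{-j-1}=\sum_M2^{-\ell_c(M)}\le1$. The Kraft sum of $d$ is at most $\sum_j(|A_j|2^{-j-1})^\alpha\le1$, so $d$ can be taken prefix-free too.

### 4.3. Leakage of the closed code

Against $d$, one query is worth no more than $|K|^{1/\alpha}$ attempts at a constant-time password checker.

**Corollary 3.** *Suppose that the defender uses the code of Theorem 2 in every run.*

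*(a) For each format $K$ and each deterministic attacker making at most $Q$ queries, there is a set $E\subseteq K$ with $|E|\le Q|K|^{1/\alpha}$ such that all secrets in $K\setminus E$ produce the same observations.*

*(b) If $\pi$ is uniform on a format $K$, an attacker with budget $Q$ succeeds with probability at most $Q|K|^{-\eta}$.*

*(c) If $\pi$ is supported on $J$ formats and is constant on each, the success probability is at most $Q\,(J\max_x\pi(x))^\eta$.*

*Proof.* Run the attacker, answering each template $a$ with $\max_{z\in K}\ell_d(a[z])$. Let $E$ be the set of secrets in $K$ that disagree with at least one of these answers. Each query contributes fewer than $|K|^{1/\alpha}$ elements to $E$. Every other secret reproduces this run, which proves (a).

A successful secret lies in $E$ or among the guesses of this run. This gives (b) for deterministic attackers, and conditioning on the attacker's coins gives it in general.

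For (c), write $V=\max_x\pi(x)$, so that $|K|\ge\pi(K)/V$. By (b) and concavity, the success probability is at most
$$Q\sum_K\pi(K)|K|^{-\eta}\le QV^\eta\sum_K\pi(K)^{1-\eta}\le Q(JV)^\eta .\qquad∎$$

For example, with 256-bit fields and $\alpha=4/3$, the work factor is at least $2^{63}$.

Part (c) handles secrets that are themselves compressible. Let $F$ be the set of strings over a finite alphabet $\Sigma$, and put two strings in the same format when they have the same symbol counts. Suppose that the secret consists of $m$ independent, identically distributed symbols, with no symbol value more likely than $p$. Then the success probability is at most $Q\big((m+1)^{|\Sigma|}p^m\big)^\eta$. The code depends on neither $m$ nor the symbol distribution.

## 5. The optimal exponent

In this section $F=\mathbb F_2^m$ and the prior is uniform.

The *rank code* encodes a message with $N$ fields, spanning a linear space of dimension $e$, by writing $N$ in self-delimiting form, $e$ in unary, a basis, and the coordinates of each field. It runs in polynomial time, and its length is at most
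$$eN+(m+1)^2+2\log N. \tag{2}$$

**Theorem 4 (Attack).** *Fix $\alpha\ge1$. For all $m$ and $\beta\ge0$ there is an attacker with budget $2^{\eta m}\mathrm{poly}(m,\beta)$ that succeeds with probability at least $1/2$ against every defender's strategy whose codes are $(\alpha,\beta)$-competitive with the rank code.*

The attacker knows only two things about the codes in use. Messages inside a small subspace must get short codewords, and messages of high entropy must get long ones on average. The following lemma turns this into a test on a single field. Put
$$\gamma=\lfloor(m-14)/\alpha\rfloor-1,\qquad k=m-\gamma\le\eta m+16 .$$

**Lemma 5 (Subspace test).** *Suppose that $\gamma\ge0$. For every affine subspace $S\subseteq F$ of dimension $\gamma$ there is a randomized test that occupies a fixed number $\mathrm{poly}(m,\beta)$ of runs, the same for all $S$. Against every fixed sequence of codes that are $(\alpha,\beta)$-competitive with the rank code:*

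*(a) if $x$ is uniform on $S$, the test accepts with probability at least $15/16$;*

*(b) if $x$ is uniform on $F$, the test accepts with probability at most $1/16$.*

The proof is in Appendix A.1.

*Proof of Theorem 4.* If $\gamma<0$, then $m$ is bounded in terms of $\alpha$, and the attacker guesses every value. Otherwise, it suffices to analyze the following attack against an arbitrary fixed sequence of codes.

Let $R=72(m+4)$, and choose independent uniformly random surjective linear maps $H_1,\dots,H_R:F\to\mathbb F_2^k$. For every $j$ and every $y\in\mathbb F_2^k$, in a fixed order and with fresh coins, test the subspace $H_j^{-1}(y)$. Let $P_j$ be the set of accepted values $y$. Guess all $z$ such that $H_jz\in P_j$ for at least $7R/12$ indices $j$, stopping after $9\cdot2^k$ guesses. The budget is $2^k\mathrm{poly}(m,\beta)$.

Define
$$f_x(z)=\frac1R\sum_j\Pr[H_jz\in P_j\mid x],\qquad g_x=\frac1R\sum_j\mathbb E\big[\,2^{-k}|P_j|\;\big|\;x\big].$$
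Given $H_j$ and $H_jx=y$, the secret is uniform on $H_j^{-1}(y)$. So Lemma 5(a) gives $\mathbb E[1-f_x(x)]\le1/16$, and Lemma 5(b) gives $\mathbb E\,g_x\le1/16$. By Markov's inequality, with probability at least $5/8$ the secret satisfies both $f_x(x)\ge2/3$ and $g_x\le1/3$. Fix such a secret.

We bound the size of $Z=\{z:f_x(z)\ge1/2\}$ by the leftover hash argument [17]. Let $z$ be uniform on $Z$, independently of the attack. Two distinct points collide under $H_j$ with probability at most $2^{-k}$. By Cauchy–Schwarz, the total variation distance of $H_jz$ from uniform, averaged over $H_j$, is therefore at most $\frac12\sqrt{2^k/|Z|}$. It follows that
$$\tfrac12-\tfrac13\le\mathbb E_zf_x(z)-g_x\le\tfrac12\sqrt{2^k/|Z|},$$
and hence $|Z|\le9\cdot2^k$.

Given $x$, the pairs $(H_j,P_j)$ are independent. By Hoeffding's inequality, except with probability $2^{m+1}e^{-R/72}<1/8$, the fraction of indices $j$ with $H_jz\in P_j$ is within $1/12$ of $f_x(z)$ for every $z$. In that case $x$ qualifies as a guess and every qualifying value lies in $Z$, so $x$ is guessed. The success probability is at least $5/8-1/8$. ∎

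Corollary 3(b) and Theorem 4 together give our main result.

**Corollary 6 (Optimal trade-off).** *For fixed $\alpha\ge1$, all $m$, and all $\beta\ge\alpha+1$,*
$$2^{(1-1/\alpha)m-1}\;\le\;\min_c W(c,\alpha,\beta)\;\le\;2^{(1-1/\alpha)m}\,\mathrm{poly}(m,\beta).$$

Additive and multiplicative overhead thus behave very differently. With $\alpha=1$, every polynomial additive overhead leaves the rank code open to a polynomial number of queries. With any fixed $\alpha>1$, every compressor has an exponentially secure replacement.

## 6. Secrets at arbitrary offsets

In the *string game*, messages are nonempty bit strings and $x$ is uniform on $\{0,1\}^m$. A template either places $x$ between an arbitrary prefix and an arbitrary suffix, or omits it.

Cutting messages at fixed positions would not help. The attacker could shift the secret across a boundary a few bits at a time. We therefore let the content decide the cuts, as in content-defined chunking [18].

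A *segmented string* is a string with a partition into consecutive fields. A function $L$ on segmented strings is *$(\lambda,\rho)$-flat* if the following holds. Whenever we fix the partition, a field of length at least $\lambda$, and all bits outside that field, $L$ takes one value on at least a fraction $1-\rho$ of the possible contents of the field.

For $\lambda$ a power of two, let $s=\log\lambda+2$, and call $10^{s-1}$ the *marker*. Let $\mathrm{cut}_\lambda(M)$ be the segmented string obtained by cutting $M$ after every occurrence of the marker.

**Lemma 7 (From fields to strings).** *Suppose that $\ell_d(M)=L(\mathrm{cut}_\lambda(M))$, where $L$ is $(\lambda,\rho)$-flat and $\rho\ge2^{-\lambda}$. Against $d$, an attacker with budget $Q$ in the string game succeeds with probability at most*
$$(49/50)^{\lfloor m/(6\lambda)\rfloor}+m^2Q\rho .$$
*The same holds if all messages are restricted to a given maximum length.*

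The proof is in Appendix A.2.

**Theorem 8.** *For every code $c$ on strings, every $\alpha\ge1$ and every power of two $\lambda$, there is a code that is $(\alpha,2\alpha+1)$-competitive with $c$ and against which an attacker with budget $Q$ in the string game succeeds with probability at most*
$$(49/50)^{\lfloor m/(6\lambda)\rfloor}+m^2Q\,2^{-\eta\lambda}.$$

*Proof.* Let $F$ be the set of nonempty strings, with one format for each length. Define a code on sequences of fields by sending $\mathrm{cut}_\lambda(M)$ to $0\,c(M)$, and all other sequences injectively to words that start with $1$. Theorem 2 turns it into a code $d'$ whose length is $(\lambda,2^{-\eta\lambda})$-flat. Take $d=d'\circ\mathrm{cut}_\lambda$ and apply Lemma 7. ∎

For $m\ge420$, choose $m/840<\lambda\le m/420$. The first term is then below $1/4$, so the work factor is at least $2^{\eta m/840}/(4m^2)$. We have not optimized these constants. For fixed $\alpha>1$, the choice $\lambda=\Theta(\sqrt m)$ bounds the entire success probability by $Q\,2^{-\Omega(\sqrt m)}$.

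Theorem 4 also applies to the string game: use the rank code, after a flag bit, on strings whose length is a multiple of $m$. Hence, for fixed $\alpha>1$, the optimal work factor for the worst compressor is $2^{\Theta(\eta m)}$.

Theorem 8 concerns recovery of the whole secret. Its two ends and its short fields may leak.

## 7. Case study: an efficient Lempel–Ziv defense

### 7.1. The general construction cannot be made efficient

**Proposition 9.** *Assume that one-way functions exist. There is a polynomial-time family of codes $c_m$ on messages with $m$-bit fields such that, for every constant $\alpha$, no polynomial-time family of codes $d_m$ satisfies both of the following:*

*(a) $d_m$ is $(\alpha,m^2)$-competitive with $c_m$;*

*(b) on every line, $\ell_{d_m}$ is constant outside a fraction $\rho=o(1/m)$ of the points.*

*Proof.* By [17], there is a pseudorandom generator $G:\{0,1\}^m\to\{0,1\}^{m^3}$. Consider messages with $m$ head fields and $m^2$ tail fields. If the tail is $G$ applied to the first bits of the head fields, $c_m$ writes $0$ followed by the head. For any other message it writes $1$ followed by the message.

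Suppose that $d_m$ satisfies (a) and (b). Define a random message $M_t$ as follows. Draw a uniform seed $\sigma$ and use $G(\sigma)$ as the tail. Draw the head uniformly, except that field $i$ starts with $\sigma_i$ for $i\le t$.

Given everything else, field $t$ is uniform on a line in $M_{t-1}$, and uniform on half of that line in $M_t$. By (b), the two distributions of lengths are within total variation distance $3\rho$.

By (a), the codeword of $M_m$ has at most $\alpha(m^2+1)+m^2$ bits. The same therefore holds for $M_0$ with probability $1-o(1)$. If the tail of $M_0$ is replaced by uniform bits, injectivity bounds this probability by $2^{O(m^2)-m^3}$. Since the head of $M_0$ is independent of $\sigma$, this gives a polynomial-time distinguisher for $G$, a contradiction. ∎

### 7.2. Compressing only the repetitive fields

An efficient construction must therefore use the structure of the compressor. A *Lempel–Ziv parse* [19] splits a string into *literal* bits and *copies*. A copy is an interval with the same content as a *source* interval that starts earlier and may overlap it.

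Consider strings of length at most $n$, and put $w=\lceil\log(n+1)\rceil$. A parse with $u$ literal bits and $z$ copies can be written in exactly $u+3wz+2w$ bits: the length of the string, the number $z$, three integers per copy, and the literals. Dynamic programming finds a shortest such encoding in polynomial time.

**Theorem 10.** *Let $0<\varepsilon\le1$, and let $\lambda$ be a power of two with $\varepsilon\lambda\ge128w$. There is a deterministic code $d$ on strings of length at most $n$, with polynomial-time encoding and decoding, such that:*

*(a) if $M$ has a parse with $u$ literal bits and $z$ copies, then $\ell_d(M)\le(1+\varepsilon)u+33wz+3w$;*

*(b) in the string game with messages of length at most $n$, an attacker with budget $Q$ succeeds with probability at most $(49/50)^{\lfloor m/(6\lambda)\rfloor}+m^2Q\,2^{-\varepsilon\lambda/64}$.*

For fixed $\varepsilon$ and $n=2^{o(m)}$, choosing $\lambda$ as in Section 6 gives work factor $2^{\Omega(m)}$.

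**The construction.** Put $h=8w$ and $\tau=\varepsilon\lambda/16$, so that $h\le\tau$. Consider a segmented string. A field is *long* if it has at least $\lambda$ bits. A *window* is an interval of $h$ positions, and two different windows with equal contents are *twins*.

A set $I$ of fields is *stable* if every long field in $I$ contains at least $\tau$ windows that have a twin lying in the union of the fields of $I$. A union of stable sets is stable, so there is a largest one, which we call the *core*.

To find the core, start with all fields and repeatedly delete a long field that violates the condition. By monotonicity no field of the core is ever deleted, and the process ends at a stable set.

The encoder applies this to $\mathrm{cut}_\lambda(M)$. It writes the number of deleted fields and their endpoints, using $w$ bits per integer. It then writes the contents of those fields verbatim, followed by a shortest Lempel–Ziv encoding of the concatenated core.

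A random long field is almost always deleted, and then its content has no effect on the output length. Appendix A.3 proves this and bounds the cost of the deletions.

## 8. Related work

Kelsey [2] identified the compression side channel. It remains a practical problem, as a recent attack on SSH shows [4].

Alawatugoda, Stebila and Boyd [5] formalize cookie recovery and analyze two defenses, separation of secrets and fixed-dictionary compression. Debreach [6] locates secrets by program analysis, and SafeDeflate [7] restricts matches using a known alphabet for secrets. These defenses do not promise to compete with an arbitrary compressor on every input.

Random padding is studied in [8,9]. The closest general transformation is that of Blocki, Lee and Yepes Garcia [10]. It makes any compressor differentially private, with padding proportional to its sensitivity, which they show to be $O(n^{2/3}\log n)$ for LZ77. Their guarantee also covers low-entropy data, which ours does not, but it decays under repeated queries. To our knowledge, exponential security with a competitive ratio close to $1$ was not known, nor was the optimal exponent.

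The spreading process of Section 3 is the *line percolation* of Balister, Bollobás, Lee and Narayanan [11]. They use polynomials to prove that filling an $N$-dimensional grid with threshold $r$ requires $r^N$ initial points. Our operator is an individual-degree version of the finite-degree closure of Nie and Wang [12]. Golovnev et al. [13] obtain tight closure bounds for total degree. Lemma 1 belongs to this line of work, and the new step is its application to the level sets of a code.

The test of Lemma 5 borrows pairwise boosting from RankBoost [14] and logistic rejection sampling from FilterBoost [15]. Its adaptively scored decoys resemble interactive fingerprinting codes [16]. The connection between distinct substrings and Lempel–Ziv size, used in Appendix A.3, appears in [20].

## 9. Conclusion and future work

For a uniformly random secret field of $m$ bits, a factor $\alpha$ in compressed length buys a work factor of order $2^{(1-1/\alpha)m}$ for every compressor. For the worst compressor, no traffic-independent defense improves on this by more than a polynomial factor. Randomization can be essential in the single-run games of [1], but here a fixed public code attains the optimal exponent.

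Three questions remain open. The first is the exact constant in the exponent of the string game. The second is whether a polynomial-time code can be exponentially secure with overall ratio $1+\varepsilon$ to Lempel–Ziv. The third is how the trade-off changes when sender and receiver may build their code from earlier messages.

## Appendix A. Proofs of technical results

### A.1. Proof of Lemma 5

**Parameters.** Choose $N=O(m^2+\beta)$ such that, with $B=\lceil\alpha\rceil mN+N$,
$$\alpha\big((m+1)^2+2\log N\big)+\beta\le N\qquad\text{and}\qquad\log(B+1)\le N .$$
All messages below have $N$ fields. By (2), every admissible code $d$ satisfies $0\le\ell_d\le B$ on them. The linear span of $S$ has dimension at most $\gamma+1$, so
$$\ell_d(M)\le\alpha(\gamma+1)N+N\le N(m-13)\qquad\text{for }M\in S^N. \tag{3}$$
For a random message $M$ with Shannon entropy $H(M)$, injectivity gives $H(M)\le H(\ell_d(M))+\mathbb E\,\ell_d(M)$. Hence
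$$\mathbb E\,\ell_d(M)\ge H(M)-N. \tag{4}$$

Put $\theta=2^{-11}$, $\kappa=\theta/B^2$, $T=B^2/\theta^2$, and $\omega(D)=1/(1+e^{\kappa D})$.

**The test.** For each $j\le T$, draw a *batch* of $N/\theta$ pairs $(z,u)$, with $z$ uniform on $S$ and $u$ uniform on $F$. Also draw 15 *references* uniformly from $F$. All these draws are independent. The *items* are the members of the pairs, the references and the secret. Each item has a score, initially $0$. The *difference* of a pair $(z,u)$ is the score of $u$ minus the score of $z$.

There are $T$ rounds, each occupying its own fixed stretch of consecutive runs. Round $j$ proceeds as follows.

1. Select each pair of batch $j$ independently with probability $\omega(D)$, where $D$ is its current difference. If fewer than $N$ pairs are selected, skip the rest of the round.
2. Let $(z_1,u_1),\dots,(z_N,u_N)$ be the first $N$ selected pairs. Choose $i$ uniformly in $\{1,\dots,N\}$, and form the template
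$$a_j=(u_1,\dots,u_{i-1},\text{blank},z_{i+1},\dots,z_N).$$
3. For every item $v$, independently choose a uniform run in the stretch. Query $a_j[v]$ in that run, and add the observed length to the score of $v$.

Unused runs receive dummy queries. Finally, choose $J$ uniformly in $\{1,\dots,T\}$. Accept if, at the start of round $J$, the secret had a strictly smaller score than every reference.

If two items ever choose the same run, the test rejects. With $n_0$ items and stretches of length $Tn_0^2/\theta$, this has probability at most $\theta$. We analyze the ideal test, in which a run may serve several items.

**Proof of (b).** If $x$ is uniform on $F$, the scores of the secret and of the references are exchangeable. The secret is the strict minimum with probability at most $1/16$.

**Proof of (a).** Let $x$ be uniform on $S$. Fix a reference $u$, and let $D_j$ be the difference of $(x,u)$ at the start of round $j$.

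Condition on the templates of the rounds before $j$, including which rounds were skipped. These depend only on the earlier batches, their scores and the coins used to form the templates. Thus $(x,u)$ and the pairs of batch $j$, each taken with its scores, are conditionally independent and identically distributed.

Let $p$ be the conditional expectation of $\omega(D_j)$, and let $\sigma$ be the conditional probability that round $j$ is not skipped. Selecting $N$ pairs takes $N/p$ trials on average. Markov's inequality gives $1-\sigma\le\theta/p$, so $p\sigma\ge p-\theta$.

If the round is not skipped, the first $N$ selected pairs are independent, and each has the law of $(x,u)$ reweighted by $\omega(D_j)/p$. Let $\mu$ and $\nu$ be the two marginals of this law. Then $\mu$ is supported on $S$, and $\nu\le2^{-m}/p$ pointwise.

Let $\bar\ell$ be the average of the length functions in the stretch of round $j$, and let $\Lambda_i$ be the expectation of $\bar\ell$ under $\nu^{i}\times\mu^{N-i}$. The template uses at most one member of each selected pair, so its fields are independent given $i$. Therefore, conditionally,
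$$\mathbb E\big[\omega(D_j)(D_{j+1}-D_j)\big]=\frac{p\sigma}N\sum_{i=1}^N(\Lambda_i-\Lambda_{i-1})=p\sigma\,\frac{\Lambda_N-\Lambda_0}N .$$

By (3) and (4),
$$\frac{\Lambda_N-\Lambda_0}N\ge12-\log\frac1p=1+\log\frac p\theta .$$
If $p\ge\theta$, the conditional expectation above is at least $p\sigma\ge p-\theta$. If $p<\theta$, it is at least $p\log(p/\theta)\ge-\theta$. In both cases it is at least $p-2\theta$. Removing the conditioning,
$$\mathbb E\big[\omega(D_j)(D_{j+1}-D_j)\big]\ge\mathbb E\,\omega(D_j)-2\theta. \tag{5}$$

Let $\Psi(D)=\ln(1+e^{-\kappa D})$. Then $\Psi\ge0$, $\Psi'=-\kappa\omega$ and $\Psi''\le\kappa^2/4$. Since $|D_{j+1}-D_j|\le B$, Taylor's theorem and (5) give
$$\mathbb E\,\Psi(D_{j+1})\le\mathbb E\,\Psi(D_j)-\kappa\big(\mathbb E\,\omega(D_j)-2\theta\big)+\kappa^2B^2/8 .$$
Summing over $j$ and using $\Psi(D_1)=\ln2$, we obtain
$$\mathbb E\,\omega(D_J)\le2\theta+\frac{\ln2}{\kappa T}+\frac{\kappa B^2}8\le3\theta .$$

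Since $\omega(D)\ge1/2$ for $D\le0$, we have $\Pr[D_J\le0]\le6\theta$. Taking a union bound over the references and allowing for collisions, the test rejects with probability at most $91\theta<1/16$. ∎

### A.2. Proof of Lemma 7

Two occurrences of the marker cannot overlap. Call an interval $J$ of positions of $x$ *interior* if an occurrence within $x$ ends just before $J$, another ends at the last position of $J$, and no other occurrence ends in $J$. An interior interval is a field of $\mathrm{cut}_\lambda(a[x])$ for every template $a$ that includes the secret.

**A long interior interval usually exists.** Take $\lfloor m/(6\lambda)\rfloor$ disjoint blocks of length $6\lambda$ in $x$, and split each into thirds. A third has $2\lambda-s+1\ge\lambda$ possible starting positions for a marker. So the expected number $\xi$ of occurrences inside it lies in $[1/4,1/2]$.

A third therefore contains no occurrence with probability at least $1/2$. Any two positions both start an occurrence with probability at most $2^{-2s}$. By Bonferroni's inequality, a third contains some occurrence with probability at least $\xi-\xi^2/2>1/5$.

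Each block thus has, independently and with probability at least $1/50$, occurrences inside both outer thirds and none inside the middle one. In such a block, no occurrence ends in the last $\lambda$ positions of the middle third. Those positions lie in an interior interval of length at least $\lambda$. The probability that no such interval exists is at most $(49/50)^{\lfloor m/(6\lambda)\rfloor}$.

**Each long interior interval is protected.** Fix the attacker's coins, an interval $J$ with $|J|\ge\lambda$, and the bits of $x$ outside $J$. Consider the contents of $J$ that make it interior, assuming that there are any.

For these contents, no marker crosses an endpoint of $J$. Hence, for each template, they all produce the same partition. Flatness provides a default answer to the template, which is wrong for at most $\rho2^{|J|}$ of them.

Run the attacker on the default answers. A content on which the real attack succeeds must either contradict one of those answers or complete one of the guesses of this run. There are at most $Q\rho2^{|J|}$ such contents, because $\rho2^{|J|}\ge1$.

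So the probability that $J$ is interior and the attack succeeds is at most $Q\rho$. Summing over at most $m^2$ intervals completes the proof. ∎

### A.3. Proof of Theorem 10

Encoding and decoding clearly take polynomial time.

**Security.** The construction defines an output length $L$ for every segmented string. By Lemma 7, it suffices to show that $L$ is $(\lambda,2^{-\tau/4})$-flat. Fix the partition, a long field $f$, and the bits outside $f$. Let the content of $f$ be uniform.

If $f$ is not in the core, then the core is the largest stable set that avoids $f$. That set does not depend on the content of $f$. Hence $L$ has the same value for all such contents.

If $f$ is in the core, then at least $\tau$ of its windows have twins. Grouping them by starting position modulo $h$, we find $t=\lceil\tau/h\rceil$ disjoint ones. There are at most $n^{2t}\le2^{th/4}$ choices for these windows and their twins.

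Each choice imposes affine equations over $\mathbb F_2$ on the bits of $f$. Every equation involves at most two unknowns, and at least $th$ unknowns occur. The rank is therefore at least $th/2$. So $f$ is in the core with probability at most $2^{th/4-th/2}\le2^{-\tau/4}$. This proves (b).

**The size of the deleted fields.** Fix a parse of $M$ with $z$ copies and $u=u_0+u_1$ literal bits, of which $u_0$ lie in deleted fields. Let there be $P$ deleted fields, of total length $R\ge\lambda P$.

Call a window inside a deleted field *marked* if, just before that field was deleted, it had a twin in the union of the fields then present. Call it *unmarked* otherwise. Three facts follow:

- there are at most $\tau P$ marked windows;
- unmarked windows have pairwise different contents;
- no unmarked window has a twin in the core.

So a twin of an unmarked window is either marked or crosses an endpoint of a deleted field. Different unmarked windows have different twins, so at most $(\tau+2h)P$ unmarked windows have a twin.

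Each position of a deleted field is a literal, or is among the last $h-1$ positions of a copy or of its field, or starts a window inside both a copy and its field. In the last case the window has a twin. Therefore
$$R\le u_0+hz+hP+\tau P+(\tau+2h)P\le u_0+hz+5\tau P. \tag{6}$$

**A parse of the core.** Keep the $u_1$ literals. Restricted to the core, the copies break into at most $z+P$ intervals, which we call *pieces*. Their sources may meet deleted fields, and must be redirected.

Process the pieces from left to right. Maintain a partial map $\varphi$ from positions of $M$ to core positions holding the same bit. Initially $\varphi$ is the identity on the core and is undefined elsewhere. There is a *break* between $p$ and $p+1$ unless $\varphi$ is undefined at both or $\varphi(p+1)=\varphi(p)+1$. Initially there are at most $2P$ breaks.

Let the current piece have source $J$ and occupy $J+\Delta$, where $\Delta>0$. Split $J$ at its breaks. A part on which $\varphi$ is defined becomes a copy from its image under $\varphi$, and every other part becomes literals. These copies are valid because $\varphi(p)<p+\Delta$: either $\varphi(p)=p$, or $\varphi(p)$ lies in an earlier piece. Then reset $\varphi(p)=p+\Delta$ for all $p\in J$.

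The reset removes all breaks inside $J$ and creates at most two. Hence the total number of copies is at most
$$(z+P)+2P+2(z+P)=3z+5P .$$

Each new literal comes from a different deleted position $p$, lying in some source $J$. Either $p$ is among the last $h-1$ positions of $J$ or of its field, or $p$ starts a window inside both. Such a window has a twin in the core, so it is marked. The number of new literals is thus at most
$$h(z+P)+hP+\tau P\le hz+3\tau P .$$

**The total length.** Adding the parts of the encoding, and using $h=8w\le\tau$,
$$\ell_d(M)\le w+2wP+R+(u_1+hz+3\tau P)+3w(3z+5P)+2w\le R+6\tau P+u_1+17wz+3w .$$
Since $\tau P\le\varepsilon R/16$, inequality (6) gives
$$R+6\tau P\le\frac{1+6\varepsilon/16}{1-5\varepsilon/16}\,(u_0+8wz)\le(1+\varepsilon)u_0+16wz .$$
This proves (a). ∎

## References

1. M. S. Alvim, K. Chatzikokolakis, Y. Kawamoto, C. Palamidessi. A game-theoretic approach to information-flow control via protocol composition. *Entropy* 20(5), 2018.
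2. J. Kelsey. Compression and information leakage of plaintext. *FSE*, 2002.
3. J. Rizzo, T. Duong. The CRIME attack. *Ekoparty*, 2012.
4. F. Bäumer, M. Brinkmann. Crossing the streams: SSH plaintext recovery via a common compression context in multiplexed channels. arXiv:2609.07709, 2026.
5. J. Alawatugoda, D. Stebila, C. Boyd. Protecting encrypted cookies from compression side-channel attacks. *Financial Cryptography*, 2015.
6. B. Paulsen, C. Sung, P. A. H. Peterson, C. Wang. Debreach: Mitigating compression side channels via static analysis and transformation. *ASE*, 2019.
7. M. Zieliński. SafeDeflate: compression without leaking secrets. IACR ePrint, 2016.
8. R. Palacios, A. Fariña Fernández-Portillo, E. F. Sánchez-Úbeda, P. García-de-Zúñiga. HTB: A very effective method to protect web servers against BREACH attack to HTTPS. *IEEE Access*, 2022.
9. J. P. Degabriele. Hiding the lengths of encrypted messages via Gaussian padding. *CCS*, 2021.
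10. J. Blocki, S. Lee, B. S. Yepes Garcia. Differentially private compression and the sensitivity of LZ77. arXiv:2502.09584, 2025.
11. P. Balister, B. Bollobás, J. Lee, B. Narayanan. Line percolation. arXiv:1403.6851, 2014.
12. Z. Nie, A. Y. Wang. Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. *J. Combin. Theory Ser. A*, 2015.
13. A. Golovnev, Z. Guo, P. Hatami, S. Nagargoje, C. Yan. Hilbert functions and low-degree randomness extractors. arXiv:2405.10277, 2024.
14. Y. Freund, R. Iyer, R. E. Schapire, Y. Singer. An efficient boosting algorithm for combining preferences. *JMLR* 4, 2003.
15. J. K. Bradley, R. E. Schapire. FilterBoost: Regression and classification on large datasets. *NIPS*, 2007.
16. T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.
17. J. Håstad, R. Impagliazzo, L. A. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.* 28(4), 1999.
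18. A. Muthitacharoen, B. Chen, D. Mazières. A low-bandwidth network file system. *SOSP*, 2001.
19. J. Ziv, A. Lempel. A universal algorithm for sequential data compression. *IEEE Trans. Inf. Theory* 23(3), 1977.
20. S. Raskhodnikova, D. Ron, R. Rubinfeld, A. Smith. Sublinear algorithms for approximating string compressibility. *Algorithmica* 65, 2013.
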